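# Nested-PANDAS: A two-thirds law for optimal worst-case delay with multi-level data locality

Claude

*Autonomous unpublished manuscript*

**Abstract.** How small can delay be kept in a data center with $N$ levels of data locality? Earlier work gives throughput optimality for every $N$, and heavy-traffic optimality when the servers act as a single resource pool. We answer the question for worst-case traffic, with no pooling assumption and without taking a limit. Consider $M$ servers in nested clusters of sizes $1=M_1<\dots<M_N=M$, with service rates $1=\alpha_1>\dots>\alpha_N>\alpha_{N+1}=0$. Assume Poisson arrivals, exponential service times, and $d\le M/2$ replicas per data chunk. At every load $\rho\in[1/2,1)$, the smallest mean number of tasks per server that can be guaranteed for all traffic patterns is
$$\Theta\Big(1+\frac{\Gamma}{1-\rho}\Big),\qquad \Gamma=\Bigg(\sum_{n=1}^N\Big(\frac{\alpha_n-\alpha_{n+1}}{M_n}\Big)^{2/3}\Bigg)^{3/2},$$
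where the implied constants depend only on $\alpha_1/\alpha_N$. The lower bound covers all non-anticipating policies. The upper bound is attained by a non-preemptive algorithm that does not know the arrival rates. Changing only the routing rule of GB-PANDAS attains the same order in heavy traffic. GB-PANDAS itself can miss it by a factor of order $M$.

**Keywords:** affinity scheduling, data locality, queue-size scaling, heavy traffic, work stealing.

## 1 Introduction

In affinity scheduling, the speed at which a task is processed depends on the server that receives it. In a data center, a task runs fastest on a server that stores its data, more slowly elsewhere in the same rack, and more slowly still in other racks. Moving tasks away from their data evens out the queues but wastes capacity. The basic question is how small a delay this trade-off permits, and whether that delay can be reached without knowing the arrival rates.

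The classical heavy-traffic results [2–5] treat systems whose workload collapses to one dimension, as do the analyses for two and three locality levels [6–8]. Yekkehkhany, Hojjati and Hajiesmaili [1] introduced GB-PANDAS for $N$ levels, proved it throughput optimal, and left its delay open. These results do not say how the best delay depends on the size and shape of the data center. They also leave out loads at which many servers are each nearly saturated by their own local tasks, so that pooling fails.

This paper determines the best delay guarantee at each load $\rho\ge1/2$. We assume Poisson arrivals, exponential service, equal cluster sizes within each level, and at most $M/2$ replicas. Our constants depend only on the remote slowdown $R=\alpha_1/\alpha_N$, which is reported in [1] to be between two and six.

- **The law (Theorem 1).** The optimal worst-case number of tasks per server is of order $1+\Gamma/(1-\rho)$. With one replica per chunk, the lower bound holds for *every* traffic pattern of total rate $\rho M$. A work-stealing algorithm attains the bound for all traffic patterns of load $\rho$.
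- **Immediate routing (Theorem 2).** The same order is attained within the queueing structure of GB-PANDAS, up to an additive term that does not depend on the load. Each task goes to the server at which it least increases a nested $\ell^p$ norm of the workloads.
- **GB-PANDAS is not order optimal (Theorem 3).** Under balanced heavy traffic, its backlog is at least of order $M/(1-\rho)$, the order obtained with no load balancing.

### 1.1 Meaning of the Law for Data Centers

For bounded $R$, the law says that spare capacity of order $\Gamma$ is necessary and sufficient to guarantee bounded mean delay.

The exponent $2/3$ has the following informal explanation. Suppose the average queue length of each level-$n$ cluster is kept within $s_n$ of those of its siblings. Tasks must then cross the boundary of each such cluster at a rate of order $1/s_n$, and each crossing wastes $\alpha_n-\alpha_{n+1}$ of capacity. Hence
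$$1-\rho\gtrsim\sum_n\frac{\alpha_n-\alpha_{n+1}}{M_ns_n}.$$
The deviations at different levels add like martingale increments, and queues cannot be negative. So the mean queue length is at least of order $(\sum_ns_n^2)^{1/2}$. Optimizing over the $s_n$ gives $\Gamma/(1-\rho)$.

Section 2 gives the model and Section 3 the algorithms. Section 4 proves the law, and Section 5 treats GB-PANDAS. Section 6 reviews related work and Section 7 concludes. The lemmas are proved in the appendix.

## 2 System Model

We use the continuous-time Markovian form of the model in [1]. The servers are $\mathcal M=\{1,\dots,M\}$. Fix $N\ge2$ and integers $1=M_1<\dots<M_N=M$, each dividing the next. The *level-$n$ clusters* are the $k_n=M/M_n$ blocks of $M_n$ consecutive servers. The one containing server $j$ is $C_n(j)$. A level-$n$ cluster is a *child* of the level-$(n+1)$ cluster that contains it.

**Task Type:** The type of a task is the set $L$ of the $d$ servers that store its data.

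**Service Process:** Fix $1=\alpha_1>\dots>\alpha_N>0$, and put
$$\alpha_{N+1}=0,\qquad \ell_n=\alpha_n-\alpha_{n+1},\qquad R=1/\alpha_N.$$
Let $\alpha_{mj}=\alpha_n$, where $n$ is the smallest level with $C_n(m)=C_n(j)$. A type-$L$ task in service at $j$ completes at exponential rate $\alpha_{Lj}=\max_{m\in L}\alpha_{mj}$. Because the clusters are nested,
$$\alpha_{ij}\ge\min\{\alpha_{im},\alpha_{mj}\},\qquad \alpha_{Lm}\ge\alpha_{Lj}\,\alpha_{jm}.\tag{1}$$

**Arrival Process:** The types arrive in independent Poisson streams with rates $\lambda=(\lambda_L)$. The system starts empty.

**Policies:** At each time, a policy assigns at most one task to each server and at most one server to each task. It may know $\lambda$, use the whole past, randomize, preempt and migrate tasks. It cannot see future arrivals or service times. With $Q(t)$ the total number of tasks present, its cost is
$$\bar Q=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\,Q(t)\,dt.$$

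### 2.1 Load and the Capacity Region

Write $\lambda\in\Lambda_\rho$ if there is a decomposition $\lambda_L=\sum_j\lambda_{Lj}$ with $\lambda_{Lj}\ge0$ and
$$\sum_L\frac{\lambda_{Lj}}{\alpha_{Lj}}\le\rho\quad\text{for all }j.\tag{2}$$
The capacity region is $\bigcup_{\rho<1}\Lambda_\rho$ [1]. We write $\varepsilon=1-\rho$.

If $\rho$ is the least value with $\lambda\in\Lambda_\rho$, then the total arrival rate lies between $\rho M/R$ and $\rho M$. For $\rho\ge1/2$, Little's law therefore identifies $\bar Q/M$ with the mean task completion time up to a factor $2R$.

The *balanced traffic* consists of $M$ streams of rate $\rho$. Stream $j$ has type $L_j=\{1,\dots,d-1\}\cup\{j\}$ if $j\ge d$, and type $\{1,\dots,d\}$ otherwise. It belongs to $\Lambda_\rho$, and for $d=1$ it is the uniform traffic.

Since $\sum_n\ell_n=1$, the constant $\Gamma=\big(\sum_n(\ell_n/M_n)^{2/3}\big)^{3/2}$ satisfies $\Gamma\ge\sum_n\ell_n/M_n\ge1/M$.

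## 3 The Nested-PANDAS Algorithms

For $1\le n<N$ define
$$\tau_n=\log\frac1{\alpha_{n+1}},\qquad S=\sum_{n<N}\Big(\frac{\tau_n}{M_n}\Big)^{2/3},\qquad u_n=\frac{(\tau_n/M_n)^{1/3}}{\sqrt S},\qquad \eta_n=\min\Big\{1,\frac{\tau_n}{u_n}\Big\}.$$
Then $\sum_nu_n^2=1$. The $\eta_n$ are nondecreasing, because $\tau_n/u_n=\sqrt S\,\tau_n^{2/3}M_n^{1/3}$. Also
$$\sum_{n<N}\frac{\eta_n}{M_n}\le S^{3/2}\le5R\Gamma.\tag{3}$$
For the last inequality, use $\tau_n\le R(\ell_1+\dots+\ell_n)$, the subadditivity of $t^{2/3}$, and $M_{n+1}\ge2M_n$. These give $S\le(R\Gamma)^{2/3}/(1-2^{-2/3})$.

For vectors $W,v\ge0$ we define two nested means. Start with $w_{\{j\}}=W_j$ and $r_{\{j\}}=v_j$. For a level-$(n+1)$ cluster $P$, averaging over its children $C$, put
$$w_P=\big(\operatorname{avg}_Cw_C^{\,1+\eta_n}\big)^{1/(1+\eta_n)},\qquad r_P=\big(\operatorname{avg}_Cr_C^{\,p_n}\big)^{1/p_n},\qquad p_n=1+\frac1{\eta_n}\ge2.$$
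Write $w=w_{\mathcal M}$ and $r=r_{\mathcal M}$. Both are norms restricted to the orthant, and both are continuously differentiable away from $0$. Let $e_j$ be the $j$-th unit vector.

The first algorithm keeps the queueing structure of GB-PANDAS. The workload $W_j$ is the sum of $1/\alpha_{Lj}$ over the tasks at server $j$.

- **Nested-PANDAS Routing:** An arriving type-$L$ task is sent, irrevocably, to a server $m$ that minimizes $w(W+e_m/\alpha_{Lm})$. Each server processes its own tasks in any non-idling order, for example with the non-preemptive priorities of [1].

The second algorithm keeps one queue per server, holding only tasks local to that server. Server $j$ has an exponential clock of rate $\sigma_j$. When $j$ is busy, the clock marks the end of the current service. When $j$ is idle, $\sigma_j=1$. Here the workload is
$$W_j=(\text{number of tasks waiting at }j)+1/\sigma_j.$$
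Define the cone of *prices* and a potential by
$$\mathcal K=\{v\ge0:\ v_j\ge\alpha_{mj}v_m\text{ for all }m,j\},\qquad V(W)=\max_{v\in\mathcal K}\Big\{\sum_jv_j(W_j-R)-\frac M2r(v)^2\Big\}.\tag{4}$$
Let $v(W)$ be the maximizer, which is unique by Lemma 2 below.

- **Nested-PANDAS Stealing:** An arriving type-$L$ task joins a server $m\in L$ that minimizes $V(W+e_m)$, and starts at once if $m$ is idle. When the clock of $j$ rings, $j$ starts a task from its own queue if there is one. Otherwise it takes a waiting task from a nonempty queue $m$ that maximizes $\alpha_{mj}v_m(W)$, where $W$ is the state just before the ring. If no task is waiting anywhere, $j$ idles.

Neither algorithm uses $\lambda$ or $\rho$, and neither needs preemption.

### 3.1 Queue Dynamics

For a process $Z$, let $\mathcal GZ$ be its drift: the sum, over the possible next events, of the event's rate times the change in $Z$. Rates and workload jumps are bounded.

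Suppose $F(W)\ge0$ has polynomial growth and $\mathcal GF\le c_1-c_2Q$ with $c_2>0$. Then Dynkin's formula gives $\bar Q\le c_1/c_2$. For a Markov policy, Foster's criterion also gives positive recurrence.

## 4 Delay Optimality

**Theorem 1.**

*(a) For every $\rho<1$ and every $\lambda\in\Lambda_\rho$, Nested-PANDAS Stealing satisfies*
$$\bar Q\le RM+\frac{204\,R^8M\Gamma}{1-\rho}.$$

*(b) Let $1/2\le\rho<1$. Suppose that $d=1$ and $\lambda$ is any vector of total rate $\rho M$, or that $d\le M/2$ and $\lambda$ is the balanced traffic. Then every policy satisfies*
$$\bar Q\ge10^{-5}M\Big(1+\frac{\Gamma}{1-\rho}\Big).$$

*Hence, for $d\le M/2$ and $1/2\le\rho<1$, both $\inf_{\rm policy}\sup_{\lambda\in\Lambda_\rho}\bar Q$ and $\sup_{\lambda\in\Lambda_\rho}\inf_{\rm policy}\bar Q$ equal $M(1+\Gamma/(1-\rho))$ up to factors depending only on $R$.*

**Theorem 2.** *Let $H=1+1.3\,M\sum_{n<N}\eta_n/M_n$, so that $H\le8RM\Gamma$. There is a constant $B_0$, depending on the system but not on $\lambda$ or $\rho$, such that Nested-PANDAS Routing satisfies*
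$$\bar Q\le B_0+\frac{R^2H}{1-\rho}\qquad\text{for all }\rho<1\text{ and }\lambda\in\Lambda_\rho.$$

In particular, both algorithms are throughput optimal.

### 4.1 Proof of Theorem 1(a)

A nonzero $v\in\mathcal K$ is strictly positive. Its coordinates within a level-$(n+1)$ cluster differ by a factor of at most $e^{\tau_n}\le R$. For positive $v$, set $x_{\mathcal M}=1$ and, for a level-$n$ cluster $C$ with parent $P$,
$$x_C=x_P\,(r_C/r_P)^{1/\eta_n}.$$
The chain rule gives $\partial r/\partial v_j=x_{\{j\}}/M$. Put
$$h_j=\frac1M+\sum_{n<N}\frac{\eta_n}{M_n\,x_{C_{n+1}(j)}},$$
and put $h_j=1/M$ if $v=0$.

The number $h_j$ bounds the curvature of $V$ in direction $j$. The next three lemmas show that the total curvature is small and that stealing is free to first order.

**Lemma 1.** *For nonzero $v\in\mathcal K$ and every level, the average of $r_C/x_C$ over the clusters of that level is at most $e^{1/4}r$. Consequently $\sum_jh_j\le8R^2M\Gamma$ for all $v\in\mathcal K$.*

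**Lemma 2.** *The maximizer $v=v(W)$ is unique. For all $\Delta\in\mathbb R^M$, with $h_j$ evaluated at $v$,*
$$V(W+\Delta)\le V(W)+v\cdot\Delta+\tfrac32R^3\Big(\sum_j|\Delta_j|\sqrt{h_j}\Big)^2.$$

**Lemma 3.** *Suppose $v=v(W)\ne0$ and $W_j\le R$. Then some $m$ with $W_m>R$ satisfies $\alpha_{mj}v_m=v_j$. Every $m\ne j$ with $\alpha_{mj}v_m=v_j$ satisfies $h_m\le9R^2h_j$.*

We bound the drift of $V$ at an arbitrary state.

*Arrivals.* Given $L$ and $j$, choose $m\in L$ with $\alpha_{mj}=\alpha_{Lj}$. Every vector $v'\in\mathcal K$ has $v'_m\le v'_j/\alpha_{Lj}$, so $V(W+e_m)\le V(W+e_j/\alpha_{Lj})$. An arrival at an idle server leaves $W$ unchanged, which is no worse because $V$ is nondecreasing.

A type-$L$ arrival therefore raises $V$ by at most $V(W+e_j/\alpha_{Lj})-V(W)$, for every $j$. By (2) and Lemma 2, arrivals contribute at most
$$\sum_{L,j}\lambda_{Lj}\Big(\frac{v_j}{\alpha_{Lj}}+\frac{3R^3h_j}{2\alpha_{Lj}^2}\Big)\le\rho\sum_jv_j+\tfrac32R^4\sum_jh_j.$$

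*Clocks.* Let $\Delta$ be the change in $W$ when the clock of $j$ rings. There are three cases.

1. If $j$ starts a task from its own queue, then $\Delta=-e_j/\sigma_j$.
2. If $j$ takes a type-$L$ task from $m$, then $\Delta=(1/\alpha_{Lj}-1/\sigma_j)e_j-e_m$. Here $W_j\le R$, and any server with workload above $R$ has a waiting task. Since $v\in\mathcal K$, Lemma 3 shows that the chosen $m$ has $\alpha_{mj}v_m=v_j$ and $h_m\le9R^2h_j$. Both statements are trivial if $v=0$. Also $\alpha_{Lj}\ge\alpha_{mj}$, because $m\in L$.
3. If $j$ idles, then $\Delta=(1-1/\sigma_j)e_j$. All workloads are at most $R$, so $v=0$.

In every case $v\cdot\Delta\le-v_j/\sigma_j$ and $\sum_i|\Delta_i|\sqrt{h_i}\le4R\sqrt{h_j}$. The clock of $j$ thus contributes at most $-v_j+24R^5h_j$. With Lemma 1,
$$\mathcal GV\le-\varepsilon\sum_jv_j+204R^7M\Gamma.\tag{5}$$

The all-ones vector $\mathbf 1$ lies in $\mathcal K$, so it is a feasible direction in (4). For $v\ne0$, optimality and $\nabla r\cdot\mathbf 1\le r(\mathbf 1)=1$ give
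$$\sum_j(W_j-R)\le Mr\,\nabla r\cdot\mathbf 1\le Mr\le R\sum_jv_j.$$
The outer inequality also holds for $v=0$. Hence $Q\le\sum_jW_j\le RM+R\sum_jv_j$, and (5) proves part (a). ∎

The drift bound holds at every state. Part (a) therefore remains true when the arrival intensities vary within $\Lambda_\rho$, even in response to the past.

### 4.2 Proof of Theorem 1(b)

Assume $\bar Q<\infty$ and put $q=\bar Q/M$. Choose $T_i\to\infty$ along which $\mathbb E\,Q(T_i)$ is bounded. Let $\bar{\mathbb E}\,Y$ be the limit of $T_i^{-1}\int_0^{T_i}\mathbb E\,Y(t)\,dt$ along a fixed free ultrafilter. Then $\bar{\mathbb E}\,Q\le Mq$. For any jump process $Z$ with bounded jumps and $|Z|\le\text{const}\cdot Q$, Dynkin's formula gives
$$\bar{\mathbb E}\,\mathcal GZ=0.\tag{6}$$

Let $\mu_j(t)$ be the current service rate of server $j$, with $\mu_j=0$ when $j$ is idle. Taking $Z=Q$ gives $\sum_j\bar{\mathbb E}\,\mu_j=\rho M$. Moreover, $Q\ge\sum_j\mu_j$, and $Q$ stochastically dominates an M/M/1 queue with rates $\rho M$ and $M$. Therefore
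$$q\ge\frac12,\qquad Mq\ge\frac1{2\varepsilon}.\tag{7}$$

Call a server $j$ *free* if $d=1$ or $j>d$, and call a cluster free if all its servers are. A free server $j$ is local to just one of the types in use, $L_j$, and $L_j$ contains no other free server. For a free cluster $C$, let $X_C$ be the number of tasks in the system whose type is $L_j$ for some $j\in C$. The capacity of $C$ not delivered to these tasks is
$$U_C=\sum_{j\in C}\big(1-\mu_j\,\mathbb I\{j\text{ serves a task counted in }X_C\}\big).$$
Let $\bar U_n$ be the sum of $\bar{\mathbb E}\,U_C$ over the free level-$n$ clusters.

**Lemma 4.** *Let $|Z|\le\mathrm{const}\cdot Q$, and let all jumps of $Z$ have absolute size in $[1,R]$. If $\nu$ is the total jump rate of $Z$, then for every $s\ge0$,*
$$\bar{\mathbb E}\big[\nu\,\mathbb I\{|Z|\le s\}\big]\le2(s+1)\,\bar{\mathbb E}|\mathcal GZ|.$$

**Lemma 5.** *We have $\sum_n\ell_n\bar U_n\le2\varepsilon M$. The sum of $\bar{\mathbb E}|\mathcal GX_C|$ over the free level-$n$ clusters is at most $4\bar U_n$.*

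**Lemma 6.** *Let $I=\{n:k_n\ge16\}$. For each $n\in I$ one can fix at least $k_n/8$ disjoint pairs of free sibling clusters at level $n$. There are numbers $s_n\ge1/M_n$ with $\sum_{n\in I}s_n^2\le(257q)^2$ such that, at each level $n\in I$, the $\bar{\mathbb E}$-mean number of these pairs with $|X_C-X_{C'}|\le M_ns_n$ is at least $k_n/16$.*

For a level-$n$ pair, apply Lemma 4 with $Z=X_C-X_{C'}$ and $s=M_ns_n\ge1$. Service completions alone give $\nu\ge2M_n-U_C-U_{C'}$. Summing over the pairs and using Lemmas 5 and 6,
$$2M_n\cdot\frac{k_n}{16}-\bar U_n\le4M_ns_n\cdot4\bar U_n,\qquad\text{so}\qquad\bar U_n\ge\frac{k_n}{136\,s_n}.$$

Let $\Gamma_I$ and $\Gamma_{I^c}$ be defined like $\Gamma$, with the sum restricted to the indicated levels. Lemma 5 and Hölder's inequality give
$$2\varepsilon\ge\frac1{136}\sum_{n\in I}\frac{\ell_n}{M_ns_n}\ge\frac{\Gamma_I}{136\cdot257\,q}.$$
The remaining levels have $M_n>M/16$. By Hölder's inequality and (7),
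$$\Gamma_{I^c}\le\Big(\sum_{n\notin I}M_n^{-2}\Big)^{1/2}\le\frac{19}M\le38\,\varepsilon q.$$
Since $\Gamma\le\sqrt2\,(\Gamma_I+\Gamma_{I^c})$ and $1\le2q$, we obtain
$$1+\frac\Gamma\varepsilon\le\big(2+\sqrt2\,(69904+38)\big)q\le10^5q.\qquad∎$$

### 4.3 Proof of Theorem 2

Let $f=M\nabla w$. This function is continuous and homogeneous of degree zero on $\mathbb R_+^M\setminus\{0\}$. We have $f_j=0$ if $W_j=0$, and otherwise
$$f_j=\prod_{n<N}\big(w_{C_n(j)}/w_{C_{n+1}(j)}\big)^{\eta_n}.\tag{8}$$
For positive $W$, let $J=w\sum_j\partial_jf_j$. This is also continuous and homogeneous of degree zero, and each $\partial_jf_j\ge0$ by convexity.

**Lemma 7.** *Always $\sum_jf_j^2\le M$. If $f(W)\in\mathcal K$, then $W$ is positive, $\sum_jf_j>M/R$, and $J<H-1$.*

Put $\hat f_j=\min_mf_m/\alpha_{jm}$. Then $\hat f\le f$, with equality exactly when $f\in\mathcal K$.

Let $\Sigma=\{W\ge0:w=1\}$. By Lemma 7 and compactness, there are $\delta,c>0$ and a relatively open neighborhood $O$ of $\{W\in\Sigma:f\in\mathcal K\}$ with these properties:

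- The closure of $O$ lies in the open orthant.
- On $O$, we have $\sum_jf_j\ge M/R$ and $J\le H-1-2\delta$.
- On $\Sigma\setminus O$, we have $\sum_j(f_j-\hat f_j)\ge c$.

Suppose first that $\varepsilon\le\varepsilon_0=c/(2M)$. Below, $o(1)$ refers to $w\to\infty$. It is uniform in $W/w$, $\lambda$ and $\rho$, because jumps are at most $R$ and the total event rate is at most $2M$.

*Case $W/w\in O$.* All servers are busy. The routing rule increases $w$ no more than routing at random according to (2). Under that random routing, the rate-weighted sum of squared jumps of each $W_j$ is at most $2R$. A second-order expansion gives
$$M\,\mathcal Gw\le-\varepsilon\sum_jf_j+\frac{R\,(J+o(1))}{w}.$$

*Case $W/w\notin O$.* By (1), $\min_mf_m/\alpha_{Lm}\le\hat f_j/\alpha_{Lj}$ for every $j$. Idle servers have $f_j=0$. A first-order expansion gives
$$M\,\mathcal Gw\le\rho\sum_j\hat f_j-\sum_jf_j+o(1)\le-c+o(1).$$

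In both cases, for large $w$,
$$M\,\mathcal Gw\le-\frac{\varepsilon M}R+\frac{R(H-1-\delta)}w.\tag{9}$$

Let $w'$ be the value of $w$ after an event. A type-$L$ arrival has $0\le M(w'-w)\le f_j/\alpha_{Lj}+o(1)$ for every $j$. A type-$L$ completion at $j$ has $M|w'-w|\le f_j/\alpha_{Lj}+o(1)$. Hence, for large $w$,
$$\sum_{\rm events}\text{rate}\cdot\frac M2(w'-w)^2\le\frac RM\sum_jf_j^2+o(1)\le R(1+\delta).\tag{10}$$

Choose $B>R$ so that (9) and (10) hold whenever $w>B-R$, and let $F=\frac M2(w-B)_+^2$. An event changes $F$ by at most $M(w-B)_+(w'-w)+\frac M2(w'-w)^2$. It changes $w$ by at most $R$, so $\mathcal GF=0$ when $w\le B-R$. At every state, therefore,
$$\mathcal GF\le-\frac{\varepsilon M}R(w-B)_++RH.$$
Since $Q\le\sum_jW_j\le Mw$, we get $\bar Q\le MB+R^2H/\varepsilon$.

If $\varepsilon>\varepsilon_0$, then $\Lambda_\rho\subset\Lambda_{1-\varepsilon_0}$. So $B_0=MB+R^2H/\varepsilon_0$ works at all loads. ∎

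## 5 Comparison with GB-PANDAS

GB-PANDAS sends a type-$L$ task to a server minimizing $W_m/\alpha_{Lm}$, breaks ties at random, and serves more local tasks first [1]. As a baseline, sending each balanced stream $j$ to server $j$ gives $\bar Q=M\rho/(1-\rho)$. GB-PANDAS does not improve on this order, however small $\Gamma$ is.

**Theorem 3.** *Consider GB-PANDAS in the model of Section 2, under the balanced traffic.*

*(a) If $M\ge16$, $d\le M/2$ and $0<1-\rho\le\ell_1/256$, then $\bar Q\ge2^{-13}M/(R(1-\rho))$.*

*(b) If $d=1$, then $\liminf_{\rho\to1}(1-\rho)\bar Q\ge M/R^2$.*

**Proof:** Assume $\bar Q<\infty$ and use the notation of Section 4.2. For free $j$, let $\phi_j=\bar{\mathbb E}\,U_{\{j\}}$. Lemma 5 gives $\sum_j\phi_j\le2\varepsilon M/\ell_1$.

Let $A_j(t)$ be the probability, given the state, that a type-$L_j$ arrival is sent away from $j$. Applying (6) to the number of type-$L_j$ tasks at $j$ gives $\rho\,\bar{\mathbb E}(1-A_j)=1-\phi_j$. Also $\mathcal GW_j\ge\rho(1-A_j)-1$, and $\mathcal GW_j$ has mean zero. Therefore
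$$\bar{\mathbb E}\,A_j\le\phi_j,\qquad\bar{\mathbb E}|\mathcal GW_j|\le2\phi_j.\tag{11}$$

(a) Let $(j,j')$ be a level-1 pair from Lemma 6. If $A_j<1$, then $\alpha_2W_j\le W_{j'}$, and the same holds with $j$ and $j'$ exchanged. Put $z=32Rq$ and $Z=W_j-W_{j'}$. The jump rate of $Z$ is at least $\rho(2-A_j-A_{j'})$, so
$$\nu\,\mathbb I\{|Z|\le\ell_1z\}\ge1-A_j-A_{j'}-\mathbb I\{W_j>z\}-\mathbb I\{W_{j'}>z\}.$$
Summed over the pairs, the right side has mean at least $M/8-M/128-M/32\ge M/16$. Lemma 4 and (11) give
$$\frac M{16}\le2(\ell_1z+1)\cdot\frac{4\varepsilon M}{\ell_1}\le8\varepsilon Mz+\frac M{32}.$$
Thus $z\ge1/(256\varepsilon)$, which is the claim.

(b) Since $\bar Q<\infty$, the Markov chain is positive recurrent and its stationary mean of $Q$ is at most $\bar Q$. We work in stationarity.

Let $v$ be the Euclidean projection of $W$ onto $\mathcal K$, and let $F(W)=\frac12\|v\|_2^2$. This function is convex and has gradient $v$. Its jumps are $O(1+Q)$, so truncation and dominated convergence give $\mathbb E\,\mathcal GF=0$. Because $v_m/\alpha_{jm}\ge v_j$, the first-order part of $\mathcal GF$ is at least $-\varepsilon\sum_jv_j$.

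Each jump has a nonnegative Taylor remainder, and the remainder is at least $1/2$ if both endpoints lie in $\mathcal K$. If $W\notin\mathcal K$, then some $A_j=1$. By (11), $\mathbb P(W\notin\mathcal K)=O(\varepsilon)$. Jumps that start or end outside $\mathcal K$ thus have stationary rate $O(\varepsilon)$, out of a total rate $2\rho M$. Hence
$$\varepsilon\,\mathbb E\sum_jv_j\ge M-O(\varepsilon).$$
Finally, $(\min_jv_j)\sum_jv_j\le\|v\|_2^2=v\cdot W\le(\max_jv_j)\sum_jW_j$. So $\sum_jv_j\le R\sum_jW_j\le R^2Q$. ∎

Three examples show the size of the gap. The first two assume $M\ge16$ and $d\le M/2$.

- **A fast network.** Let $N=2$ and $\alpha_2=1-1/M$, so that $\Gamma\le2^{3/2}/M$. For $1-\rho\le1/(256M)$, the optimal worst-case backlog is $\Theta(1/(1-\rho))$. That of GB-PANDAS is larger by a factor $\Omega(M)$.
- **A deep hierarchy.** Let $M_n=2^{n-1}$ and $\ell_n=M_n/(2M-1)$. Then $R<2$ and $\Gamma=N^{3/2}/(2M-1)$. For $\rho\ge1/2$, the optimal worst-case backlog is
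$$\Theta\Big(M+\frac{(\log M)^{3/2}}{1-\rho}\Big).$$
GB-PANDAS has worst-case backlog $\Omega(M/(1-\rho))$ once $1-\rho\le1/(512M)$.
- **One rack.** Take $N=2$ and $d=1$, with the rack size $M=50$ and the rate $\alpha_2=0.9$ used in [1]. Under uniform traffic, $\liminf(1-\rho)\bar Q\ge40.5$ for GB-PANDAS. Theorem 2 gives $\limsup(1-\rho)\bar Q\le9.7$ for Nested-PANDAS Routing.

## 6 Related Work

The closest work falls into two groups.

The first studies a fixed system in heavy traffic. Harrison and López [2] and Bell and Williams [3] assume complete resource pooling and known arrival rates. The generalized $c\mu$-rule [4] and Stolyar's MinDrift routing [5] need no arrival rates, and MinDrift is a close predecessor of weighted-workload routing. Wang et al. [6], Xie and Lu [7], and Xie, Yekkehkhany and Lu [8] treat two or three locality levels through one-dimensional state-space collapse. Theorem 3 shows that the optimality of weighted-workload routing does not extend to all unpooled loads. Our stealing algorithm uses the local-first structure of [7], with different choices of which queue to join and which to steal from. Blind GB-PANDAS [9] is throughput optimal with unknown service rates. The recent optimal size-aware policy of [10] again assumes pooling. Hurtado-Lange and Maguluri [11] analyze MaxWeight without pooling.

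The second group asks how the best achievable cost scales with system size. For switched networks, see Shah, Walton and Zhong [12] and Ameen and Wang [13]. Theorem 1 answers the corresponding question for data locality. In dynamic spatial matching, Kanoria [14] divides a stock of supply among the levels of a hierarchy, and each level costs the reciprocal of its share. His bounds there differ by a logarithmic factor on the line, where all levels matter equally. His later work on the line [15] uses a multi-level logarithmic potential. Those models have a fixed stock and an external matching cost, whereas here moving a task consumes service capacity.

Several of our tools have precedents. Scheduling by the gradient of a designed potential follows Meyn [16]. The nested means are a homogeneous analogue of the conditional-entropy regularizer that Coester and Lee [17] use on trees. The exponent $2/3$ arises from balancing a quadratic penalty against a reciprocal control cost, as it does for proportional transaction costs [18].

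## 7 Conclusion and Future Work

For Markovian data centers with equal cluster sizes at each level, we determined the optimal worst-case delay at every load $\rho\ge1/2$ and every $d\le M/2$, up to factors depending only on the remote slowdown. Knowing the arrival rates does not improve this order, and neither does preemption.

The result does not give the optimal delay for each individual traffic pattern. The constants in Theorem 1 are large, and the stealing algorithm solves convex programs at its decision times. We also have not decided the conjecture of [1] that compares the optimality regions of GB-PANDAS and JSQ-MaxWeight. General service times and unequal racks are natural next cases.

## References

[1] A. Yekkehkhany, A. Hojjati, M. H. Hajiesmaili. GB-PANDAS: Throughput and heavy-traffic optimality analysis for affinity scheduling. IFIP Performance, 2017. arXiv:1709.08115.

[2] J. M. Harrison, M. J. López. Heavy traffic resource pooling in parallel-server systems. *Queueing Systems* 33, 1999.

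[3] S. L. Bell, R. J. Williams. Dynamic scheduling of a parallel server system in heavy traffic with complete resource pooling. *Electron. J. Probab.* 10, 2005.

[4] A. Mandelbaum, A. L. Stolyar. Scheduling flexible servers with convex delay costs. *Oper. Res.* 52, 2004.

[5] A. L. Stolyar. Optimal routing in output-queued flexible server systems. *Probab. Engrg. Inform. Sci.* 19, 2005.

[6] W. Wang, K. Zhu, L. Ying, J. Tan, L. Zhang. MapTask scheduling in MapReduce with data locality. *IEEE/ACM Trans. Netw.* 24, 2016.

[7] Q. Xie, Y. Lu. Priority algorithm for near-data scheduling. INFOCOM, 2015.

[8] Q. Xie, A. Yekkehkhany, Y. Lu. Scheduling with multi-level data locality. INFOCOM, 2016.

[9] A. Yekkehkhany, R. Nagi. Blind GB-PANDAS. arXiv:1901.04047.

[10] R. Xie, Z. Scully, R. Righter, I. Grosof. Optimal scheduling in generalized switch in heavy traffic. arXiv:2609.17735.

[11] D. Hurtado-Lange, S. T. Maguluri. Heavy-traffic analysis of queueing systems with no complete resource pooling. *Math. Oper. Res.* 47, 2022.

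[12] D. Shah, N. S. Walton, Y. Zhong. Optimal queue-size scaling in switched networks. *Ann. Appl. Probab.* 24, 2014.

[13] T. Ameen, W. Wang. Approaching optimal scaling of queue size for an input-queued switch. arXiv:2610.37521.

[14] Y. Kanoria. Dynamic spatial matching. arXiv:2105.07329.

[15] Y. Kanoria. Near-clairvoyant dynamic two-sided matching on the line. arXiv:2611.39087.

[16] S. Meyn. Stability and asymptotic optimality of generalized MaxWeight policies. *SIAM J. Control Optim.* 47, 2009.

[17] C. Coester, J. R. Lee. Pure entropic regularization for metrical task systems. COLT, 2019.

[18] L. C. G. Rogers. Why is the effect of proportional transaction costs $O(\delta^{2/3})$? *Contemp. Math.* 351, 2004.

[19] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

## A Appendix

### A.1 Proof of Lemma 1

Fix a level-$(n+1)$ cluster $P$, and write $\eta=\eta_n$ and $u=u_n$. For a uniformly random child $C$, put $y=\eta^{-1}\log(r_C/r_P)$. Then
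$$\mathbb E\,e^{(1+\eta)y}=1,\qquad \frac{r_C}{x_C}=\frac{r_P}{x_P}\,e^{(\eta-1)y}.$$

We claim that $\mathbb E\,e^{(\eta-1)y}\le e^{u^2/4}$. This is clear if $\eta=1$. Otherwise $y$ ranges over an interval of length at most $\tau_n/\eta=u$. Hoeffding's lemma [19] then states that $\log\mathbb E\,e^{ty}\le t\,\mathbb E\,y+t^2u^2/8$ for all real $t$. Taking $t=1+\eta$ gives $-\mathbb E\,y\le(1+\eta)u^2/8$. Taking $t=\eta-1$ now gives
$$\log\mathbb E\,e^{(\eta-1)y}\le\big((1-\eta)(1+\eta)+(1-\eta)^2\big)\frac{u^2}8\le\frac{u^2}4.$$

Iterating from the root and using $\sum_nu_n^2=1$ proves the first statement. Since $r_C\ge r/R$, the average of $1/x_C$ at each level is at most $e^{1/4}R$. By (3) and $M\Gamma\ge1$,
$$\sum_jh_j\le1+5e^{1/4}R^2M\Gamma\le8R^2M\Gamma.\qquad∎$$

### A.2 Proof of Lemma 2

Let $\Phi=\frac M2r^2$. For $v,v'\in\mathcal K$, put $D=\Phi(v')-\Phi(v)-\nabla\Phi(v)\cdot(v'-v)$. Primes denote quantities evaluated at $v'$. We first show that
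$$(v'_j-v_j)^2\le6R^3h_jD\quad\text{for all }j.\tag{12}$$

If $v=0$ or $v'=0$, then $D=\frac M2(r'-r)^2$ and $|v'_j-v_j|\le R|r'-r|$, so (12) holds. Otherwise,
$$D=\frac M2(r'-r)^2+r\Psi,\qquad\Psi=Mr'-\sum_ix_{\{i\}}v'_i.$$

For a level-$n$ cluster $C$ with parent $P$, let $a_C=r_C/r_P$ and $b_C=r'_C/r'_P$. Both $a_C^{p_n}$ and $b_C^{p_n}$ average to $1$ over the children of $P$. Telescoping $\sum_C|C|x_Cr'_C$ over the levels gives
$$\Psi=\sum_{n<N}\ \sum_{C\text{ at level }n}M_nx_Pr'_P\Big[\frac{b_C^{p_n}}{p_n}+\frac{p_n-1}{p_n}a_C^{p_n}-a_C^{p_n-1}b_C\Big].$$

The bracket is the first-order Taylor remainder of $t^{p_n}/p_n$ from $a_C$ to $b_C$. Both points are at least $e^{-\tau_n}$. For $t\ge e^{-\tau_n}$ we have $t^{p_n-2}\ge1/e$, because either $p_n=2$ or $\tau_n/\eta_n=u_n\le1$. So the bracket is at least $(a_C-b_C)^2/(2e\eta_n)$.

Keep only the clusters containing $j$. Write $a_n,b_n$ for the values at $C_n(j)$, and $P_n=C_{n+1}(j)$. Then
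$$\sum_{n<N}\frac{M_nx_{P_n}r'_{P_n}}{\eta_n}(a_n-b_n)^2\le2e\Psi.$$
Now $v_j/r=\prod_na_n$ and $v'_j/r'=\prod_nb_n$. Changing one factor at a time,
$$\Big|\frac{v_j}r-\frac{v'_j}{r'}\Big|\le\sum_{n<N}\frac{v_j}{r_{C_n(j)}}\,|a_n-b_n|\,\frac{r'_{P_n}}{r'}.$$
Both ratios on the right are at most $R$. The Cauchy–Schwarz inequality gives
$$\Big(\frac{v_j}r-\frac{v'_j}{r'}\Big)^2\le R^3\Big(h_j-\frac1M\Big)\frac{2e\Psi}{r'}.$$
Therefore
$$|v'_j-v_j|\le\min\{r,r'\}\Big|\frac{v_j}r-\frac{v'_j}{r'}\Big|+R|r'-r|\le\sqrt{2eR^3\Big(h_j-\frac1M\Big)r\Psi}+R|r'-r|.$$
A second application of Cauchy–Schwarz, with $2e<6$, proves (12).

Now let $v$ be a maximizer in (4). Optimality gives $(W-R\mathbf 1-\nabla\Phi(v))\cdot(v'-v)\le0$ for all $v'\in\mathcal K$. Hence
$$v'\cdot(W+\Delta-R\mathbf 1)-\Phi(v')\le V(W)+v\cdot\Delta+(v'-v)\cdot\Delta-D.$$
With $\Delta=0$, this and (12) prove uniqueness.

In general, put $\theta=\sum_j|\Delta_j|\sqrt{h_j}$. By (12),
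$$(v'-v)\cdot\Delta-D\le\theta\sqrt{6R^3D}-D\le\tfrac32R^3\theta^2.$$
Maximizing over $v'$ completes the proof. ∎

### A.3 Proof of Lemma 3

If $W_i\le R$, the derivative of the objective in (4) with respect to $v_i$ is $W_i-R-rx_{\{i\}}<0$. Some constraint must prevent $v_i$ from decreasing, so $v_i=\alpha_{mi}v_m$ for some $m\ne i$.

Apply this with $i=j$ to obtain $m$. If $W_m\le R$, apply it again to obtain $m'\ne m$ with $v_m=\alpha_{m'm}v_{m'}$. Both rates are below $1$, so (1) gives
$$v_j=\alpha_{mj}\alpha_{m'm}v_{m'}<\alpha_{m'j}v_{m'}.$$
This contradicts $v\in\mathcal K$. Hence $W_m>R$.

For the second statement, let $\alpha_{mj}=\alpha_k$, and let $P$ be the level-$k$ cluster containing $m$ and $j$. Prices in $P$ differ by a factor of at most $1/\alpha_k$. Thus $v_m$ is the largest price in $P$ and $v_j$ is the smallest. For $i\le k$, put
$$\gamma_i=\log\frac{v_m}{r_{C_i(m)}}+\log\frac{r_{C_i(j)}}{v_j}.$$
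Then $\gamma_i\ge0$, and $\gamma_i\le2\tau_i$ for $i<k$. Since $1/\eta_i$ is nonincreasing, summation by parts gives, for $n<k$,
$$\log\frac{x_{C_n(m)}}{x_{C_n(j)}}=\sum_{i=n}^{k-1}\frac{\gamma_{i+1}-\gamma_i}{\eta_i}\ge-\frac{\gamma_n}{\eta_n}\ge-2\max\{\tau_n,u_n\}\ge-2\log(3R).$$
For $n\ge k$ the two clusters coincide. So $h_m\le9R^2h_j$. ∎

### A.4 Proof of Lemma 4

Let $\psi(0)=0$ and $\psi'(t)=\max\{-1,\min\{1,t/(s+1)\}\}$. This function is convex, and $\psi''=1/(s+1)$ on $(-s-1,s+1)$. For $|\Delta|\ge1$,
$$\psi(Z+\Delta)-\psi(Z)\ge\psi'(Z)\Delta+\frac{\mathbb I\{|Z|\le s\}}{2(s+1)}.$$
Hence $\mathcal G\psi(Z)\ge-|\mathcal GZ|+\nu\,\mathbb I\{|Z|\le s\}/(2(s+1))$. Apply (6) to $\psi(Z)$. ∎

### A.5 Proof of Lemma 5

Suppose $\mu_j=\alpha_k$, where $k=N+1$ if $j$ is idle. For $n\ge k$, the task in service has a replica in $C_n(j)$. If that cluster is free, the task is counted in $X_{C_n(j)}$, so $j$ contributes $1-\alpha_k$ to $U_{C_n(j)}$. For $n<k$ it contributes at most $1$. Weighted by $\ell_n$, its total contribution is at most
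$$\sum_{n<k}\ell_n+(1-\alpha_k)\sum_{n\ge k}\ell_n\le2(1-\mu_j).$$
Since $\sum_j\bar{\mathbb E}(1-\mu_j)=\varepsilon M$, the first statement follows.

For a free level-$n$ cluster $C$, let $\beta_C=\sum_{j\in C}\lambda_{L_j}-M_n$. Then $\mathcal GX_C\le\beta_C+U_C$, and $\mathcal GX_C$ has mean zero by (6). So
$$\beta_C^-\le\bar{\mathbb E}\,U_C,\qquad\bar{\mathbb E}|\mathcal GX_C|\le2\beta_C^++2\,\bar{\mathbb E}\,U_C.$$
For balanced traffic, $\beta_C^+=0$. For $d=1$, all clusters are free and $\sum_C\beta_C=-\varepsilon M<0$. Hence $\sum_C\beta_C^+\le\sum_C\beta_C^-\le\bar U_n$. In both cases the second statement follows. ∎

### A.6 Proof of Lemma 6

At level $n$, at least $k_n/2-1$ clusters are free, and they form a final segment. So at most one parent has exactly one free child. A parent with $t\ge2$ free children yields at least $t/3$ disjoint pairs. This gives at least $(k_n/2-2)/3\ge k_n/8$ pairs when $k_n\ge16$.

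Set $X_{\{j\}}=0$ for servers that are not free. For every cluster, let $y_C=|C|^{-1}\sum_{j\in C}X_{\{j\}}$. Put $z=32q$ and
$$G_n=\frac1{k_n}\sum_{C\text{ at level }n}(z-y_C)_+^2.$$
Jensen's inequality gives $z^2\ge G_1\ge\dots\ge G_N\ge0$. Replacing the two values in each pair by their average does not change the parent's value. Applying Jensen's inequality after this replacement gives
$$k_n(G_n-G_{n+1})\ge\frac12\sum_{\rm pairs}(y_C-y_{C'})^2\,\mathbb I\{y_C\le z,\ y_{C'}\le z\}.\tag{13}$$

Define $s_n>0$ by $s_n^2=64\,\bar{\mathbb E}(G_n-G_{n+1})+M_n^{-2}$. Since $q\ge1/2$,
$$\sum_{n\in I}s_n^2\le64z^2+\tfrac43\le(257q)^2.$$

By Markov's inequality, the mean number of level-$n$ clusters with $y_C>z$ is at most $k_n/32$. By (13), the mean number of pairs with both values at most $z$ and $|y_C-y_{C'}|>s_n$ is also at most $k_n/32$. The remaining pairs satisfy $|X_C-X_{C'}|\le M_ns_n$, and their mean number is at least $k_n/16$. ∎

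### A.7 Proof of Lemma 7

Let $W$ be positive. Put $f_{\mathcal M}=1$, and $f_C=f_P(w_C/w_P)^{\eta_n}$ for a level-$n$ cluster $C$ with parent $P$. By (8), $f_{\{j\}}=f_j$.

Since $\eta_np_n=1+\eta_n$, the numbers $(f_C/f_P)^{p_n}$ average to $1$ over the children of $P$. At $v=f$ we therefore have
$$r_C=f_C,\qquad r=1,\qquad x_C=w_C/w.$$
All $p_n$ are at least $2$, so the power-mean inequality gives $\sum_{j\in C}f_j^2\le|C|f_C^2$. In particular $\sum_jf_j^2\le M$, and this extends to all nonzero $W\ge0$ by continuity.

Now suppose $f\in\mathcal K$. Since $f\cdot W=Mw>0$, the vector $f$ is nonzero and hence positive. So $W$ is positive too. From $\max_jf_j\ge r(f)=1$ we get $\sum_jf_j\ge1+(M-1)/R>M/R$.

For $j\in C$, the chain rule gives $\partial_jw_C=f_j/(|C|f_C)$. Differentiating (8) and dropping the negative terms,
$$w\,\partial_jf_j\le\sum_{n<N}\frac{\eta_nf_j^2}{M_n\,f_{C_n(j)}\,x_{C_n(j)}}.$$
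Summing over $j$ and applying Lemma 1,
$$J\le\sum_{n<N}\eta_n\sum_{C\text{ at level }n}\frac{f_C}{x_C}\le e^{1/4}M\sum_{n<N}\frac{\eta_n}{M_n}<H-1.\qquad∎$$
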